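\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hk}{\mathcal{H}_k}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Lower Bounds for Data-Driven Certificates in\\ Wasserstein Distributionally Robust Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven Wasserstein Bayesian optimization averages an upper confidence bound (UCB) over the same $n$ contexts that were used to fit it. Micheli, Balta, Tsiamis and Lygeros certify this average through the covering number of the class of UCB functions, and ask whether the resulting smoothness requirement is fundamental. We determine how far their certificate can be improved. For every kernel and context distribution, the expected uniform error of the class is $\E\tr(K^{1/2})/n$, with $K$ the kernel matrix of the contexts, up to one logarithm and an additive $n^{-1/2}$. For Mat\'ern and squared exponential kernels we find the metric entropy of the class up to constants. For Mat\'ern-$\nu$ kernels and context dimension $d_c\ge3$ we also find the smallest Wasserstein radius that is valid for the class. At the original additive slack it is never of order $n^{-1/2}$, and it is $n^{-1/d_c}$ when $\nu\le d_c$. The covering number can be removed from the regret bound, but the radius computed from it can cause linear regret. Finally, we construct instances on which the algorithm's own UCB overfits as much as our upper bound allows, up to logarithms.
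\end{abstract}

\section{INTRODUCTION}

Bayesian Optimization (BO) is often applied to systems whose output depends on a decision $x$ and on a random context $c$ that is revealed only afterwards. The goal is then to solve
\[
\max_{x\in\cX}\ \E_{c\sim P}[f(x,c)]
\]
when both $f$ and $P$ are unknown. A natural approach replaces $f$ by an upper confidence bound $U_n$, and $P$ by the empirical distribution $P_n$ of the first $n$ contexts. Since $U_n$ and $P_n$ are computed from the same sample, the empirical average of $U_n$ may be misleading.

In Wasserstein Distributionally Robust BO (WDRBO), \citet{micheli} control this effect with a \emph{certificate} of the form
\begin{equation}\label{eq:cert}
|(P-P_n)U_n(x,\cdot)|\ \le\ \varepsilon_n\Lip(U_n(x,\cdot))+\rho_n ,
\end{equation}
where $Pu=\int u\,dP$. Their slack $\rho_n$ is of order $1/n$ relative to the scale of $U_n$. Their radius $\varepsilon_n$ is roughly $\sqrt{n^{-1}\log\cN}$, where $\cN$ is a covering number of the class of all UCB functions. The purpose is to beat the radius $n^{-1/d_c}$ at which a Wasserstein ball around $P_n$ contains $P$. This succeeds for the squared exponential kernel. For rougher kernels the argument gives sublinear regret only if the covering number and the information gain grow slowly, and the authors leave open whether this restriction is real.

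In this work we answer that question with lower bounds and matching upper bounds. Our contributions are the following.
\begin{itemize}
\item We characterize the uniform error of the UCB class for \emph{every} kernel and context distribution, up to one logarithm and an additive $n^{-1/2}$ (Theorem~\ref{thm:general}). It is governed by the trace of the square root of the kernel matrix.
\item We determine the metric entropy of the class on $[0,1]^d$ at precision $\alpha$ (Theorem~\ref{thm:entropy}). It is of order $\alpha^{-d/\nu}$ for Mat\'ern-$\nu$ kernels and $\log^{d+1}(1/\alpha)/(\log\log(1/\alpha))^d$ for the squared exponential kernel. The upper bounds we know of are $\alpha^{-2d/\nu}\log(1/\alpha)$ and $\log^{2d+1}(1/\alpha)$.
\item We find the optimal trade-off between radius and slack for Mat\'ern kernels, up to constants (Theorem~\ref{thm:radius}). At slack $1/n$, the full curse of dimensionality is present whenever $\nu\le d_c$.
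\item We remove the covering number from the certificate and the regret bound (Theorem~\ref{thm:upper}). We show that the new certificate is tight for the algorithm's own UCB (Theorem~\ref{thm:own}), and that the old radius can make the regret linear (Theorem~\ref{thm:regret}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} states the sharp bounds, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{RELATED WORK}\label{sec:related}

\citet{kirschner19} studied kernel bandits in which the context distribution is known or can be sampled afresh. Distributional robustness was brought into BO by \citet{kirschner20}, and \citet{huang} treated unknown continuous context distributions by density estimation. \citet{micheli} obtained \eqref{eq:cert} by combining the Wasserstein concentration bounds of \citet{gao} with a covering argument. More recently, \citet{ramazyan} stated a regret bound of order $\gamma_T\sqrt T$ for an ensemble variant, with an additional constant whose existence is a hypothesis of their theorem. These are all upper bounds. The lower bounds of \citet{scarlett} and \citet{wang} concern regret without contexts, where the question of reusing a context sample does not arise.

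The covering argument for UCB functions comes from reinforcement learning. \citet{jin} cover the entries of the inverse covariance matrix, which costs the square of the dimension. \citet{yang} and \citet{vakili23} do the same after truncating a Mercer expansion, and the square appears in the exponents quoted above. We are not aware of matching lower bounds. For the unit ball of the squared exponential RKHS, which is a subset of the UCB class, the entropy was determined by \citet{kuhn}.

Several of our tools are borrowed. The closest relative of Theorem~\ref{thm:general} that we know is the result of \citet{cheng} that quadratic forms of bounded operator norm have sample complexity linear in the dimension. Our upper bound uses the classical Gaussian embedding of Hilbert space in $L^1$, and our lower bound uses the fourth-moment estimate behind noncommutative Khintchine inequalities \citep{haagerup}. The Mat\'ern entropy bound adapts the coding of \citet{kolmogorov} to Hilbert-valued polynomials modulo rotations. The rate $n^{-\min\{1/2,\nu/d\}}$ is familiar for H\"older balls \citep{kloeckner}, and the rescaling step in Theorem~\ref{thm:radius} is the star-shaped localization of \citet{bartlett}. Letting the regularization grow with the horizon is an idea of \citet{whitehouse}.

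\section{PROBLEM FORMULATION}\label{sec:problem}

Let $\cX\subset\R^{d_x}$ and $\cC\subset\R^{d_c}$ be compact, with diameters $\mathrm D_\cX$ and $\mathrm D_\cC$. Put $\cZ=\cX\times\cC$ and $d=d_x+d_c$. In round $t$ the learner picks $x_t$. It then sees a context $c_t\sim P$, independent of $x_t$ and of the past, and the value $y_t=f(x_t,c_t)+\eta_t$. The noise is conditionally $R$-sub-Gaussian. With $x^*$ maximizing $Pf(x,\cdot)$, the regret is
\[
R_T=\sum_{t=1}^T\big(Pf(x^*,\cdot)-Pf(x_t,\cdot)\big).
\]

\subsection{Regularity Assumptions and Surrogate Model}

The kernel $k$ is continuous with $k(z,z)\le1$. Its RKHS is $\Hk$, its feature map is $\phi(z)=k(\cdot,z)$, and $\|f\|\le B$. We use the next condition only where we name it.

\begin{Assumption}\label{ass:lip}
$\|\phi(z)-\phi(z')\|\le L\|z-z'\|$ for all $z,z'\in\cZ$.
\end{Assumption}

All quantities are indexed by the number $n$ of observations made so far. For $\lambda>0$, $z_i=(x_i,c_i)$ and $K_n=[k(z_i,z_j)]_{i,j\le n}$, let
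\begin{gather*}
V_n=\lambda I+\sum_{i\le n}\phi(z_i)\phi(z_i)^\top,\qquad
\mu_n=V_n^{-1}\sum_{i\le n}y_i\phi(z_i),\qquad
\sigma_n(z)=\|V_n^{-1/2}\phi(z)\|,\\
\beta_n=R\sqrt{\log\det(I+K_n/\lambda)+2\log(1/\delta)}+\sqrt\lambda B,\qquad
\bar B_n=\beta_n/\sqrt\lambda,\qquad U_n=\mu_n+\beta_n\sigma_n .
\end{gather*}
Here $\delta\in(0,1)$ is a failure probability. The information gain $\gamma_n$ is the supremum of $\log\det(I+K_n/\lambda)$ over all $z_1,\dots,z_n$. Given radii $\varepsilon_n\ge0$, \textbf{data-driven WDRBO} plays
\begin{equation}\label{eq:alg}
x_{n+1}\in\arg\max_{x\in\cX}\ P_nU_n(x,\cdot)-\varepsilon_n\Lip(U_n(x,\cdot)),
\end{equation}
where $\Lip$ is the least Lipschitz constant on $\cC$. In the first round $P_0$ is arbitrary and $\varepsilon_0=0$.

\subsection{The UCB Class}

The bonus class, the UCB class and the \textbf{uniform error} are
\begin{gather*}
\cS=\{z\mapsto\|M\phi(z)\|:\ \|M\|_{\rm op}\le1\},\qquad
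\cU=\{\mu+\sigma:\ \|\mu\|\le1,\ \sigma\in\cS\},\\
G_n(x)=\sup_{u\in\cU}|(P-P_n)u(x,\cdot)|.
\end{gather*}
With probability at least $1-\delta$ we have $U_n/\bar B_n\in\cU$ for all $n$ (Appendix~\ref{app:background}). Let $\cN(\alpha,\cU)$ be the least number of sup-norm balls of radius $\alpha$ that cover $\cU$. For $\lambda=B=1$, the class covered by \citet{micheli} contains $\bar B_n\cU\supset\cU$. Up to a shift of the index by one, their radius therefore satisfies
\begin{equation}\label{eq:cov}
\varepsilon_n\ \ge\ \mathrm D_\cC\sqrt{\frac{2\log(1/\delta)+2\log\cN(1/n,\cU)}{n}} .
\end{equation}

Constants in $\lesssim$, $\asymp$, $O$ and $\Omega$ may depend on the kernel, the domains, $B$, $R$ and $\delta$. The symbol $\tilde O$ also hides logarithms.

\section{SHARP BOUNDS FOR DATA-DRIVEN CERTIFICATES}\label{sec:main}

We first treat arbitrary kernels and then the two standard families. The proofs are in Appendix~\ref{app:proofs}.

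\subsection{General Kernels}

\begin{thm}[Uniform error]\label{thm:general}
Fix any $k$, $P$, $x$ and $n\ge1$. Let $s_1\ge\dots\ge s_n$ be the square roots of the eigenvalues of $K=[k((x,c_i),(x,c_j))]_{i,j\le n}$. Then
\[
\frac{\E\max_j js_j}{14\,n}-\frac1{2\sqrt n}\ \le\ \E G_n(x)\ \le\ \frac{8\,\E\tr K^{1/2}}{n},
\]
and $\max_j js_j\ge\tr K^{1/2}/(1+\log n)$.
\end{thm}

The lower bound holds on each instance separately. Thus, up to logarithms, the UCB class converges at rate $n^{-1/2}$ exactly when the $j$th eigenvalue of $K/n$ is at most of order $j^{-2}$.

The upper bound can be much smaller than a covering number suggests. If the features fill the unit ball of $\R^D$, then $\cS$ has entropy of order $D^2$, which suggests an error $D/\sqrt n$. Theorem~\ref{thm:general} gives $8\sqrt{D/n}$. The reason is that a standard deviation is proportional to the mean absolute value of a Gaussian sample path, and one path has only $D$ parameters.

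\begin{thm}[Certificate and regret without covering numbers]\label{thm:upper}
Let Assumption~\ref{ass:lip} hold and let $\lambda\ge1$. Put $\Gamma_0=3$ and
\[
\Gamma_n=8\sqrt{\frac{2\lambda\gamma_n}{n}}+3\sqrt{\frac{d_x\log(1+2n\mathrm D_\cX)+\log(2n^2/\delta)}{2n}}+\frac{4L}n .
\]
For any radii and any $T$, with probability at least $1-3\delta$,
\begin{gather}
|(P-P_n)U_n(x,\cdot)|\le\bar B_n\Gamma_n\qquad\text{for all $n$ and $x$},\label{eq:newcert}\\
R_T\le2\beta_T\Big(\sqrt{2T\gamma_T}+\sqrt{T\log(1/\delta)}\Big)+2\bar B_T\sum_{n<T}(\Gamma_n+L\varepsilon_n).\label{eq:newregret}
\end{gather}
In particular, suppose $\varepsilon_n=O(n^{-1/2})$, which includes $\varepsilon_n=0$. Then $\lambda=1$ gives $R_T=\tilde O((1+\gamma_T)\sqrt T)$, and $\lambda=T^{d/(2d+2)}$ gives $R_T=\tilde O(T^{1-1/(2d+2)})$.
\end{thm}

So with suitable parameters, WDRBO has sublinear regret for every kernel that satisfies Assumption~\ref{ass:lip}. No further smoothness is needed.

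\subsection{Mat\'ern and Squared Exponential Kernels}

\begin{thm}[Metric entropy]\label{thm:entropy}
Let $\cZ=[0,1]^d$. As $\alpha\to0$,
\[
\log\cN(\alpha,\cU)\asymp
\begin{cases}
\alpha^{-d/\nu}&\text{for the Mat\'ern-$\nu$ kernel, $\nu>0$},\\[4pt]
\dfrac{\log^{d+1}(1/\alpha)}{(\log\log(1/\alpha))^{d}}&\text{for the squared exponential kernel}.
\end{cases}
\]
The Mat\'ern lower bound already holds for the functions $\sqrt\lambda\,\sigma_n$, taken over all finite datasets.
\end{thm}

We now turn to the radius. Let $\varepsilon_n^*(\rho)$ be the infimum of the numbers $\varepsilon\ge0$ such that, for every $P$, with probability at least $1-\delta$,
\[
|(P-P_n)u(x,\cdot)|\le\varepsilon\Lip(u(x,\cdot))+\rho\qquad\text{for all $u\in\cU$ and $x\in\cX$}.
\]
This is the uniform statement from which \citet{micheli} deduce \eqref{eq:cert}, normalized by $\bar B_n$.

\begin{thm}[Optimal radius]\label{thm:radius}
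Let $k$ be the isotropic Mat\'ern-$\nu$ kernel on $\cX\times[0,1]^{d_c}$, with $\nu>1$ and $d_c\ge3$. Put $\omega_n=n^{-\min\{1/2,\,\nu/d_c\}}$. There are constants $c_0,C_0>0$ such that, for all large $n$ and all $0\le\rho\le c_0\omega_n$,
\[
\varepsilon^*_n(\rho)\asymp
\begin{cases}
n^{-1/d_c}&\text{if }2\nu\le d_c,\\[2pt]
\min\Big\{n^{-1/d_c},\ n^{-1/2}(\rho\sqrt n)^{-\frac{d_c-2}{2\nu-d_c}}\Big\}&\text{if }2\nu>d_c .
\end{cases}
\]
The lower bound is attained by the uniform distribution. If $2\nu\ne d_c$ and $\rho\ge C_0\omega_n$, then $\varepsilon_n^*(\rho)=0$.
\end{thm}

At the slack $\rho\asymp1/n$ used by \citet{micheli}, the theorem reads
\[
\varepsilon_n^*\asymp n^{-1/d_c}\quad\text{if }\nu\le d_c,\qquad\qquad
\varepsilon_n^*\asymp n^{-\frac12+\frac{d_c-2}{4\nu-2d_c}}\quad\text{if }\nu>d_c .
\]
For the usual choices $\nu=3/2$ and $\nu=5/2$, and every $d_c\ge3$, no uniform certificate with this slack improves on the order of the Wasserstein distance between $P$ and $P_n$. When $2\nu<d_c$ the trade-off is abrupt. Increasing the slack does not reduce the order of the radius until the slack is within a constant factor of making the radius unnecessary.

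\section{EXAMPLES}\label{sec:examples}

The lower bounds above concern the whole class $\cU$. We now give lower bounds for actual runs of \eqref{eq:alg}. Throughout this section $\lambda=B=1$.

The first example shows that WDRBO can select a nearly worst member of the class by itself. It explores first the directions whose contexts are over-represented in the sample, so its bonus ends up recording the sampling error.

\begin{thm}[The algorithm's own UCB]\label{thm:own}
Fix $R\ge0$, an even $D\ge2$, an integer $n\ge17D$, and any finite upper bound on the radii. Put $b_n=1+R\sqrt{\log((n+1)/\delta^2)}$. There is an instance with $d_x=1$, $\mathrm D_\cX=D+1$, $\mathrm D_\cC=\sqrt2$, $L=2$ and $\gamma_n\le(D+1)\log(1+n)$, and an action $x$, such that with probability at least $1-e^{-D/200}$,
\[
(P-P_n)U_n(x,\cdot)\ \ge\ \frac1{20}\sqrt{\frac Dn}\ \max\Big\{\Lip(U_n(x,\cdot)),\ \frac{\bar B_n}{(8b_n)^3}\Big\}.
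\]
\end{thm}

Hence the order $\bar B_n\sqrt{\gamma_n/n}$ in \eqref{eq:newcert} is optimal up to logarithms among bounds valid for all kernels. This instance depends on $n$ and has $d_c=D$.

The remaining examples use one fixed kernel. The decision is the size of a position whose unit return depends on the context:
\begin{equation}\label{eq:instance}
\cX=[0,1],\qquad \cC=[0,1]^{d_c},\qquad P\text{ uniform},\qquad k((x,c),(x',c'))=xx'\,k_\nu(c,c').
\end{equation}
Here $k_\nu$ is a Mat\'ern kernel with $\nu>1$, so Assumption~\ref{ass:lip} holds.

\begin{prop}[No root-$n$ certificate]\label{prop:loo}
In \eqref{eq:instance}, let $f$, the noise and the radii be zero. Then, for large $n$,
\[
\E\big[(P-P_n)U_n(1,\cdot)/\bar B_n\big]\gtrsim n^{-3\nu/(2\nu+d_c)} .
\]
\end{prop}

If $d_c>4\nu$, this exceeds $n^{-1/2}$ by a power of $n$. The function $U_n(1,\cdot)/\bar B_n$ is $L$-Lipschitz, takes values in $[0,1]$, and does not depend on $\delta$. Taking $\delta=1/n$ therefore shows that \eqref{eq:cert} cannot hold with probability $1-O(\delta)$ and with $\varepsilon_n+\rho_n/\bar B_n\le n^{-1/2}\operatorname{polylog}(n/\delta)$, even for this single UCB function.

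Finally, the covering number enters the algorithm through the radius, and there it does real damage.

\begin{thm}[Regret with the covering radius]\label{thm:regret}
In \eqref{eq:instance}, let $2\nu>d_c$ and let the radii satisfy \eqref{eq:cov}. For every large $T$ there is an $f$ with $\|f\|\le1$ such that, with probability at least $1-3\delta$,
\[
R_T=\Omega\Big(T^{\min\{1,\ \frac12+\frac{d_c}{2\nu}\}}\Big).
\]
With zero radii, $R_T=\tilde O\big(T^{\frac12+\frac{d_c}{2\nu+d_c}}\big)$ with the same probability, for every $f$ with $\|f\|\le1$.
\end{thm}

For example, take $\nu=5/2$ and $d_c=3$. The prescribed radius gives linear regret even if the covering number is evaluated exactly, while zero radius gives $\tilde O(T^{7/8})$.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusions}

The question of \citet{micheli} has a two-part answer. Smoothness is a real requirement for a root-$n$ certificate, and for sublinear regret under the covering radius. It is not a requirement for sublinear regret once the radius and the regularization are chosen as in Theorem~\ref{thm:upper}.

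Some gaps remain. Theorem~\ref{thm:general} leaves one logarithm. For a fixed Mat\'ern kernel we know the optimal certificate for the class, but Proposition~\ref{prop:loo} does not determine the worst error of the algorithm's own UCB. Our regret bounds concern WDRBO, and we do not claim that they are minimax optimal. A version of Theorem~\ref{thm:general} for Markovian data would be useful in reinforcement learning, where the same class is still handled by covering.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori(2013)]{abbasi}
Y.~Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2013.

\bibitem[Bartlett et~al.(2005)]{bartlett}
P.~Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33, 2005.

\bibitem[Cheng et~al.(2016)]{cheng}
H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. \emph{Quantum Inf. Comput.}, 16, 2016.

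\bibitem[Fournier and Guillin(2015)]{fournier}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem[Gao(2023)]{gao}
R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Oper. Res.}, 71, 2023.

\bibitem[Haagerup and Musat(2007)]{haagerup}
U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.}, 250, 2007.

\bibitem[Huang et~al.(2024)]{huang}
X.~Huang, L.~Song, K.~Xue, and C.~Qian. Stochastic Bayesian optimization with unknown continuous context distribution via kernel density estimation. In \emph{AAAI}, 2024.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang, and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.

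\bibitem[Kirschner and Krause(2019)]{kirschner19}
J.~Kirschner and A.~Krause. Stochastic bandits with context distributions. In \emph{NeurIPS}, 2019.

\bibitem[Kirschner et~al.(2020)]{kirschner20}
J.~Kirschner, I.~Bogunovic, S.~Jegelka, and A.~Krause. Distributionally robust Bayesian optimization. In \emph{AISTATS}, 2020.

\bibitem[Kloeckner(2020)]{kloeckner}
B.~Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.}, 24, 2020.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov}
A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem[K\"uhn(2011)]{kuhn}
T.~K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27, 2011.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

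\bibitem[Micheli et~al.(2025)]{micheli}
F.~Micheli, E.~C. Balta, A.~Tsiamis, and J.~Lygeros. Wasserstein distributionally robust Bayesian optimization with continuous context. In \emph{AISTATS}, 2025. arXiv:2503.20341.

\bibitem[Ramazyan and Derkach(2026)]{ramazyan}
T.~Ramazyan and D.~Derkach. Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565, 2026.

\bibitem[Scarlett et~al.(2017)]{scarlett}
J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In \emph{COLT}, 2017.

\bibitem[Vakili et~al.(2021)]{vakili21}
S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.

\bibitem[Vakili and Olkhovskaya(2023)]{vakili23}
S.~Vakili and J.~Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. In \emph{NeurIPS}, 2023.

\bibitem[Wainwright(2019)]{wainwright}
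M.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem[Wang and Zhang(2026)]{wang}
W.~Wang and X.~Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, revised 2026.

\bibitem[Wendland(2004)]{wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem[Whitehouse et~al.(2023)]{whitehouse}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas. On the sublinear regret of GP-UCB. In \emph{NeurIPS}, 2023.

\bibitem[Yang et~al.(2020)]{yang}
Z.~Yang, C.~Jin, Z.~Wang, M.~Wang, and M.~Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{BACKGROUND ON EMPIRICAL PROCESSES AND KERNELS}\label{app:background}

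\subsection{Probabilistic tools}

Let $\xi_i$ be independent uniform signs. Facts (F1)--(F4) are standard \citep{ledoux,wainwright}.
\begin{itemize}
\item[(F1)] \emph{Contraction.} If $A\subset\R^n$ is bounded and the maps $\theta_i$ are $\ell$-Lipschitz, then $\E\sup_{a\in A}\sum_i\xi_i\theta_i(a_i)\le\ell\,\E\sup_{a\in A}\sum_i\xi_ia_i$.
\item[(F2)] \emph{Symmetrization.} For either sign, $\E\sup_u\pm(P-P_n)u\le\frac2n\E\sup_u\sum_i\xi_iu(c_i)$. Conversely, $\E\sup_u|\sum_i\xi_i(u(c_i)-Pu)|\le2n\,\E\sup_u|(P-P_n)u|$.
\item[(F3)] \emph{Bounded differences.} If $Y$ is a function of $n$ independent variables and each can change it by at most $b$, then each of the events $\pm(Y-\E Y)\ge t$ has probability at most $e^{-2t^2/(nb^2)}$.
\item[(F4)] \emph{Chaining.} If a bounded class $\mathcal G$ contains $0$, then for every $\alpha_0\ge0$,
\[
\E\sup_{u\in\mathcal G}|(P-P_n)u|\lesssim\alpha_0+n^{-1/2}\int_{\alpha_0}^\infty\sqrt{\log\cN(\alpha,\mathcal G)}\,d\alpha .
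\]
\item[(F5)] If $X$ is a sum of independent centered variables bounded by $1$ and $\E X^2=v$, then $\E|X|\ge v/\sqrt{3v+1}$. This follows from $\E X^4\le3v^2+v$ and H\"older's inequality $v\le(\E|X|)^{2/3}(\E X^4)^{1/3}$.
\end{itemize}

By \citet[Corollary~3.6]{abbasi}, with probability at least $1-\delta$ we have $\|V_n^{-1/2}\sum_{i\le n}\eta_i\phi(z_i)\|\le\beta_n-\sqrt\lambda B$ for all $n$. Since $\mu_n=(I-\lambda V_n^{-1})f+V_n^{-1}\sum_i\eta_i\phi(z_i)$, this event implies $|\mu_n-f|\le\beta_n\sigma_n$ and $\|\mu_n\|\le\bar B_n$, as noted by \citet{micheli}. Hence, on this event,
\begin{equation}\label{eq:good}
0\le U_n-f\le2\beta_n\sigma_n\quad\text{and}\quad U_n/\bar B_n\in\cU\qquad\text{for all }n.
\end{equation}

\subsection{Kernel estimates}

Let $\Pi$ project onto the closed span of the features. Then $\|M\phi\|=\|(\Pi M^*M\Pi)^{1/2}\phi\|$. So $\cS$ and $\cU$ do not change if we realize the features in a larger Hilbert space, or let $M$ map into another one.

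If all features lie within distance $r$ of a subspace of dimension $N$, then
\begin{equation}\label{eq:gamma}
\gamma_T\le N\log(1+T/\lambda)+Tr^2/\lambda .
\end{equation}
Indeed, following \citet{vakili21}, split $K_T=K'+K''$ along the subspace and its complement, and use $\log\det(I+K_T/\lambda)\le\log\det(I+K'/\lambda)+\tr K''/\lambda$.

The Mat\'ern-$\nu$ kernel on $\R^d$ has spectral density $S(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$. Its RKHS on the cube consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\R^d)$, with equivalent norm \citep[Chapter~10]{wendland}. We may take $\phi(z)=(\omega\mapsto e^{i\omega\cdot z})$ in $H=L^2(S)$, regarded as a real Hilbert space.

\begin{lem}[Local polynomials]\label{lem:poly}
For the Mat\'ern-$\nu$ kernel there is $A\ge1$ such that, on every cube $Q$ of side $h\le1$, $\phi$ is uniformly within $Ah^\nu$ of an $H$-valued polynomial of degree at most $q=\lfloor\nu\rfloor$.
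\end{lem}

\begin{proof}
For $\|\omega\|\le1/h$, replace $e^{i\omega\cdot z}$ by its Taylor polynomial in $z$ of degree $q$ at the center of $Q$. For larger $\omega$, replace it by zero. The squared error is at most a constant times $\int\min\{1,(h\|\omega\|)^{2q+2}\}S(\omega)\,d\omega$. This is $O(h^{2\nu})$ because $q+1>\nu$.
\end{proof}

With $h\asymp T^{-1/(2\nu+d)}$, Lemma~\ref{lem:poly} and \eqref{eq:gamma} recover the known bound $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ for $\lambda=1$.

Fix a smooth function $\psi$ with compact support in $(-\frac12,\frac12)^d$ and $0\le\psi\le\psi(0)=1$. For an integer $1/h$, divide $[0,1]^d$ into cubes $Q$ of side $h$ with centers $z_Q$. Put $\psi_Q(z)=a_0h^\nu\psi((z-z_Q)/h)$, and $\psi_I=\sum_{Q\in I}\psi_Q$ for a set $I$ of cubes.

\begin{lem}[Bumps]\label{lem:bump}
For the Mat\'ern-$\nu$ kernel there is $a_0>0$, independent of $h$, such that $\|\sum_Qt_Q\psi_Q\|\le\|t\|_2$ for all real $(t_Q)$. Moreover $\psi_I\in\cS$ and $\Lip(\psi_I)\lesssim h^{\nu-1}$ for every $I$.
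\end{lem}

\begin{proof}
The supports are disjoint, so $\|\sum_Qt_Q\psi_Q\|_{H^s}\le C_sa_0h^{\nu+d/2-s}\|t\|_2$ for integers $s\ge0$. H\"older's inequality in the Fourier domain extends this to real $s\ge0$. Take $s=\nu+d/2$ and $a_0$ small. Then $(t_Q)_{Q\in I}\mapsto\sum_{Q\in I}t_Q\psi_Q$ is a contraction. Its adjoint maps $\phi(z)$ to $(\psi_Q(z))_{Q\in I}$, a vector of norm $\psi_I(z)$. The Lipschitz bound follows by differentiating.
\end{proof}

\section{MAIN PROOFS}\label{app:proofs}

\subsection{Proofs for general kernels}

\begin{lem}\label{lem:rad}
Let $v_1,\dots,v_n$ be vectors in a Hilbert space whose Gram matrix has eigenvalues $s_1^2\ge\dots\ge s_n^2$, with $s_j\ge0$. Then
\[
\frac{\max_j js_j}{4\sqrt3}\ \le\ \E\sup_{\|M\|_{\rm op}\le1}\sum_i\xi_i\|Mv_i\|\ \le\ \sqrt{\frac\pi2}\,\sum_js_j .
\]
\end{lem}

\begin{proof}
We work in the span of the $v_i$. There $\Sigma=\sum_iv_iv_i^\top$ is invertible and $\tr\Sigma^{1/2}=\sum_js_j$.

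\emph{Upper bound.} Let $Z=\sup\{\sum_i\xi_i|\langle w,v_i\rangle|:\|\Sigma^{1/4}w\|\le1\}$, which is nonnegative. By (F1),
\[
\E Z\le\E\Big\|\Sigma^{-1/4}\sum_i\xi_iv_i\Big\|\le(\tr\Sigma^{1/2})^{1/2}.
\]
Fix the signs and a contraction $M$, and let $\zeta\sim N(0,M^\top M)$. By homogeneity and $M^\top M\preceq I$,
\[
\sum_i\xi_i\|Mv_i\|=\sqrt{\tfrac\pi2}\;\E_\zeta\sum_i\xi_i|\langle\zeta,v_i\rangle|
\le\sqrt{\tfrac\pi2}\;Z\,\E_\zeta\|\Sigma^{1/4}\zeta\|\le\sqrt{\tfrac\pi2}\;Z\,(\tr\Sigma^{1/2})^{1/2}.
\]
The right side does not depend on $M$. Take the supremum and then the expectation.

\emph{Lower bound.} Fix $j$ with $s_j>0$, and let $\Pi$ project onto the span of the top $j$ eigenvectors of $\Sigma$. The vectors $w_i=\Sigma^{-1/2}\Pi v_i$ satisfy $\sum_iw_iw_i^\top=I_j$. Discard those that vanish, and put
\[
X_i=w_iw_i^\top/\|w_i\|,\qquad X=\sum_i\xi_iX_i .
\]
Since $\sum_iX_i^2=I_j$, we have $\E\tr X^2=j$. Since $\tr(X_iX_lX_iX_l)\le\tr(X_i^2X_l^2)$, expanding the fourth power gives $\E\tr X^4\le3\tr(\sum_iX_i^2)^2=3j$. H\"older's inequality gives $j\le(\E\tr|X|)^{2/3}(3j)^{1/3}$, so $\E\tr|X|\ge j/\sqrt3$. As $\E\tr X=0$,
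\[
\frac j{2\sqrt3}\le\E\tr X_+=\E\sup_{0\preceq A\preceq I_j}\sum_i\xi_i\frac{\|A^{1/2}w_i\|^2}{\|w_i\|}
\le2\,\E\sup_{0\preceq A\preceq I_j}\sum_i\xi_i\|A^{1/2}w_i\| .
\]
The last step is (F1) for the maps $y\mapsto y^2/\|w_i\|$, which are $2$-Lipschitz on $[0,\|w_i\|]$. Finally, $M=s_jA^{1/2}\Sigma^{-1/2}\Pi$ is a contraction and $\|Mv_i\|=s_j\|A^{1/2}w_i\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:rad} to $v_i=\phi(x,c_i)$, conditionally on the contexts. By (F2), the unit ball of $\Hk$ contributes at most $\frac2n\E(\tr K)^{1/2}\le\frac2n\E\tr K^{1/2}$ to $\E G_n(x)$. Since $0\in\cS$, the two-sided supremum over $\cS$ is at most the sum of the two one-sided suprema. It therefore contributes at most $\frac4n\sqrt{\pi/2}\,\E\tr K^{1/2}$. The upper bound follows from $2+4\sqrt{\pi/2}<8$.

For the lower bound, use $\cS\subset\cU$, $0\le P\sigma(x,\cdot)\le1$ and (F2):
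\[
\frac{\E\max_j js_j}{4\sqrt3}\le\E\sup_{\sigma\in\cS}\sum_i\xi_i\sigma(x,c_i)\le2n\,\E G_n(x)+\E\Big|\sum_i\xi_i\Big|\le2n\,\E G_n(x)+\sqrt n .
\]
Now use $8\sqrt3<14$. The last claim follows by summing $s_l\le l^{-1}\max_j js_j$ over $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Cauchy--Schwarz, $y/(1+y)\le\log(1+y)$ and $\tr K\le n$,
\[
\sum_js_j\le\Big(\sum_j\frac{s_j^2}{\lambda+s_j^2}\Big)^{1/2}\Big(\sum_j(\lambda+s_j^2)\Big)^{1/2}\le\sqrt{2\lambda n\gamma_n}.
\]
So $\E G_n(x)$ is at most the first term of $\Gamma_n$. Functions in $\cU$ take values in $[-1,2]$ and are $2L$-Lipschitz. Hence one context changes $G_n(x)$ by at most $3/n$, and $G_n$ is $4L$-Lipschitz in $x$. Apply (F3) on a $1/n$-net of $\cX$ with at most $(1+2n\mathrm D_\cX)^{d_x}$ points, allowing total failure probability $\delta/(2n^2)$ at time $n$. With probability at least $1-\delta$ we get $\sup_xG_n(x)\le\Gamma_n$ for all $n$. Together with \eqref{eq:good}, this proves \eqref{eq:newcert}.

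Using \eqref{eq:good}, \eqref{eq:newcert}, the rule \eqref{eq:alg} and $\Lip(U_n(x^*,\cdot))\le2L\bar B_n$,
\begin{align*}
Pf(x^*,\cdot)&\le P_nU_n(x^*,\cdot)+\bar B_n\Gamma_n
\le P_nU_n(x_{n+1},\cdot)+\bar B_n(\Gamma_n+2L\varepsilon_n)\\
&\le Pf(x_{n+1},\cdot)+2\beta_nP\sigma_n(x_{n+1},\cdot)+2\bar B_n(\Gamma_n+L\varepsilon_n).
\end{align*}
Since $\sigma_n\le1$, we have $\sum_{n<T}\sigma_n^2(z_{n+1})\le2\sum_{n<T}\log(1+\sigma_n^2(z_{n+1}))\le2\gamma_T$. By Cauchy--Schwarz and the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:potential}
\sum_{n<T}P\sigma_n(x_{n+1},\cdot)\le\sqrt{2T\gamma_T}+\sqrt{T\log(1/\delta)} .
\end{equation}
Summing over $n$ and using that $\beta_n$ is nondecreasing proves \eqref{eq:newregret}.

If $\varepsilon_n=O(n^{-1/2})$, the bound is $\tilde O\big(\sqrt{(\lambda+\gamma_T)(1+\gamma_T)T}\big)$, which gives the claim for $\lambda=1$. For the last claim, take an $h$-net of $\cZ$ with $h=T^{-1/(2d+2)}$. Its features span a space of dimension $O(h^{-d})$ that is within $Lh$ of every feature. For $\lambda=h^{-d}$ we have $Th^2/\lambda=\lambda$, so \eqref{eq:gamma} gives $\gamma_T=\tilde O(\lambda)$. Hence $R_T=\tilde O(\lambda\sqrt T)$.
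\end{proof}

\subsection{Proofs for Mat\'ern and squared exponential kernels}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
\emph{Mat\'ern, lower bound.} The $2^{h^{-d}}$ functions $\psi_I$ of Lemma~\ref{lem:bump} are $a_0h^\nu$-separated. Take $h\asymp\alpha^{1/\nu}$ with $a_0h^\nu>4\alpha$.

To obtain posterior standard deviations instead, observe each center $z_Q$ with $Q\notin I$ exactly $J$ times. At these centers $\sqrt\lambda\,\sigma_n\le\sqrt{\lambda/J}$. By Cauchy--Schwarz, every nonzero $g\in\Hk$ satisfies
\begin{equation}\label{eq:variational}
\sigma_n(z)\ge g(z)\Big(\lambda\|g\|^2+\sum_{i\le n}g(z_i)^2\Big)^{-1/2}.
\end{equation}
Taking $g=\psi_Q$ gives $\sqrt\lambda\,\sigma_n(z_Q)\ge a_0h^\nu$ for $Q\in I$. For large $J$ these $2^{h^{-d}}$ functions are $a_0h^\nu/2$-separated.

\emph{Mat\'ern, upper bound.} Write $\|\cdot\|_Q$ for the sup-norm on $Q$. Polynomials in this part are $H$-valued and have degree at most $q$, so they have $m=\binom{q+d}d$ coefficients. Let $\mathcal F$ be the set of maps $F:\cZ\to H$ bounded by $2$ such that, on each dyadic cube $Q$ of side $h$, some polynomial $p_Q$ satisfies $\|F-p_Q\|_Q\le Ah^\nu$. By Lemma~\ref{lem:poly}, $\mathcal F$ contains $M\phi$ for every contraction $M$. It also contains $(1+\mu)w$ for $\|\mu\|\le1$ and a unit vector $w$. Every element of $\cU$ thus has the form $\|F_1\|+\|F_2\|-1$, and it suffices to cover $\{\|F(\cdot)\|:F\in\mathcal F\}$.

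Define $\Delta_Q(p,p')=\inf_O\|p-Op'\|_Q$, where $O$ ranges over the orthogonal maps of $H$. This is a pseudometric. It does not increase when $Q$ shrinks, and $\big|\|p(z)\|-\|p'(z)\|\big|\le\Delta_Q(p,p')$ for $z\in Q$.

We claim that an open $\Delta_Q$-ball of radius $r$ is covered by $(1+2r/r')^{2m^2}$ balls of radius $r'$. Let $p$ be its center, let $E_0$ be the span of the coefficients of $p$, and fix a subspace $E\supset E_0$ of dimension $2m$. Suppose $\|p-Op'\|_Q<r$. The components orthogonal to $E_0$ of the coefficients of $Op'$ span at most $m$ dimensions. So some orthogonal $O'$ fixes $E_0$ pointwise and maps these coefficients into $E$. Then $\|p-O'Op'\|_Q<r$. Thus $p'$ is at $\Delta_Q$-distance zero from a point in the ball of radius $r$ around $p$ in the normed space of $E$-valued polynomials. That space has dimension $2m^2$, and the volumetric bound proves the claim.

We now encode $F$ down the dyadic tree by polynomials $\hat p_Q$ with $\Delta_Q(\hat p_Q,p_Q)\le Ah^\nu$. At the root, $\Delta_Q(0,p_Q)\le2+A<4A$. If $Q'$ is a child of a cube $Q$ of side $h$, then
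\[
\Delta_{Q'}(\hat p_Q,p_{Q'})\le\Delta_Q(\hat p_Q,p_Q)+\|p_Q-F\|_Q+\|F-p_{Q'}\|_{Q'}<4Ah^\nu .
\]
By the claim, $\hat p_{Q'}$ can be chosen from a list of at most $J_0=(1+2^{\nu+3})^{2m^2}$ polynomials that depends only on $Q'$ and $\hat p_Q$. The same count applies at the root. There are at most $2h^{-d}$ dyadic cubes of side at least $h$, and hence at most $J_0^{2h^{-d}}$ codes down to that level. Each code determines $\|F(\cdot)\|$ to within $2Ah^\nu$. Take $h\asymp\alpha^{1/\nu}$.

\emph{Squared exponential.} Now $S$ is a Gaussian density. The Taylor polynomial $p$ of $\phi$ at the origin, of degree $l-1$, satisfies
\[
\|\phi-p\|_\cZ^2\le\frac{d^{\,l}}{(l!)^2}\int\|\omega\|^{2l}S(\omega)\,d\omega\le\frac{C^l}{l!}.
\]
This is at most $\alpha^2$ for some $l=O(\log(1/\alpha)/\log\log(1/\alpha))$. Both $\langle\mu,p\rangle$ and $\|Mp\|^2$ are scalar polynomials of degree at most $2l$ that are bounded by $4$ on $\cZ$. Such polynomials have an $\alpha^2$-net of logarithmic size $O(l^d\log(1/\alpha))$. Since $|\sqrt y-\sqrt{y'_+}|\le|y-y'|^{1/2}$ for $y\ge0$, two such nets give a $4\alpha$-cover of $\cU$. Conversely, $\cU$ contains the unit ball of $\Hk$, whose sup-norm entropy on the cube has the stated order \citep{kuhn}.
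\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
On every slice $\{x\}\times\cC$ the kernel is the Mat\'ern-$\nu$ kernel of $\cC$. So $\{u(x,\cdot):u\in\cU\}$ is the UCB class of that kernel for every $x$. We drop $x$ and write $d$ for $d_c$.

\emph{Lower bound.} Let $P$ be uniform and let $h=1/N$ for an integer $2\le N\le n^{1/d}$. Put $Y=\sum_Q|(P-P_n)\psi_Q|$. The variance of $\psi_Q/(a_0h^\nu)$ is at least $\frac12h^d\int\psi^2$, and $nh^d\ge1$. So (F5) gives
\[
\E Y\gtrsim h^{-d}\,h^\nu\sqrt{h^d/n}=h^{\nu-d/2}n^{-1/2}.
\]
One context changes $Y$ by at most $2a_0h^\nu/n$. By (F3), $Y\ge\E Y/2$ except with probability $e^{-\Omega(N^d)}$. This event has probability greater than $\delta$ once $N$ exceeds a constant $N_0$. Grouping the cubes by the sign of $(P-P_n)\psi_Q$, we find on this event a set $I$ with
\[
|(P-P_n)\psi_I|\ge Y/2\ge2c_1h^{\nu-d/2}n^{-1/2},
\]
where $c_1>0$ is a constant. By Lemma~\ref{lem:bump},
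\[
\rho\le c_1h^{\nu-d/2}n^{-1/2}\quad\Longrightarrow\quad\varepsilon_n^*(\rho)\gtrsim h^{1-d/2}n^{-1/2}.
\]
If $2\nu\le d$, take $N=\lfloor n^{1/d}\rfloor$. Otherwise take $N=\lfloor\min\{n^{1/d},(\rho\sqrt n/c_1)^{-2/(2\nu-d)}\}\rfloor$. In both cases, for small $c_0$ and large $n$, we have $N>N_0$ and the condition on $\rho$ holds. Substituting gives the stated lower bounds.

\emph{Upper bound.} We have $|(P-P_n)u|\le W_1(P,P_n)\Lip(u)$. For $d\ge3$, $\E W_1(P,P_n)\lesssim n^{-1/d}$ uniformly over $P$ on the cube \citep[Theorem~1]{fournier}. By Markov's inequality, $\varepsilon_n^*(\rho)\lesssim n^{-1/d}$.

Now let $2\nu>d$ and $\rho>0$. For $h>0$ put $\ell=h^{\nu-1}$ and
\[
Z=\sup\{|(P-P_n)u|:\ u\in\cU,\ \Lip(u)\le\ell\}.
\]
The corresponding functions $u-u(0)$ have entropy $O(\alpha^{-d/\nu})$ by Theorem~\ref{thm:entropy}. They also have entropy $O((\ell/\alpha)^d)$, as $\ell$-Lipschitz functions that vanish at the origin \citep{kolmogorov}. Since $2<d<2\nu$, (F4) gives
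\[
\E Z\lesssim n^{-1/2}\Big(\int_0^{h^\nu}\alpha^{-d/(2\nu)}d\alpha+\int_{h^\nu}^\infty(\ell/\alpha)^{d/2}d\alpha\Big),
\quad\text{so}\quad \E Z\le C_1h^{\nu-d/2}n^{-1/2}.
\]
Choose $h$ to make the last expression equal to $\delta\rho$. Then $Z\le\rho$ with probability at least $1-\delta$. The class $\cU$ is closed under multiplication by numbers in $[0,1]$, so on this event every $u\in\cU$ satisfies
\[
|(P-P_n)u|\le\rho\max\{1,\Lip(u)/\ell\}.
\]
Hence $\varepsilon_n^*(\rho)\le\rho/\ell\asymp n^{-1/2}(\rho\sqrt n)^{-(d-2)/(2\nu-d)}$.

Finally, apply (F4) to $\cU$ itself, with $\alpha_0=0$ if $2\nu>d$ and $\alpha_0=n^{-\nu/d}$ if $2\nu<d$. The integrand vanishes for $\alpha\ge2$, and we obtain $\E G_n\lesssim\omega_n$. Markov's inequality gives the last claim.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Theorem~\ref{thm:own}]
\emph{Construction.} Put $m=n-D/2$ and
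\[
a_l=\frac{l}{2(l+1)b_l}+\frac1{\sqrt{l+1}},\qquad l\ge0 .
\]
For $b\ge1$, the map $y\mapsto(1-y^2)/(2b)+y$ is strictly increasing on $[0,1]$ and nonincreasing in $b$. So $a_l$ decreases strictly from $a_0=1$. Fix $r\in(a_m,a_{m-1})$. Then $1/(4b_n)\le r<1$.

Let $\cX=\{-1,0,1,\dots,D\}$, and let $P$ be uniform on the standard basis $\cC=\{e_1,\dots,e_D\}$ of $\R^D$. For orthonormal $w_0,\dots,w_D$ and a small $\tau>0$, define the kernel through the features
\[
\phi(0,c)=w_0,\qquad\phi(i,c)=r\big(1+\tau\mathbf 1\{c=e_i\}\big)w_i,\qquad\phi(-1,e_i)=\tfrac r2w_i\qquad(1\le i\le D).
\]
Let $f=\langle w_0/2,\phi\rangle$ and let the noise be zero, which is $R$-sub-Gaussian. For small $\tau$ the features have norm at most $1$. Distinct points of $\cZ$ are at distance at least $1$, so $L=2$ is valid. The bound on $\gamma_n$ follows from \eqref{eq:gamma}.

\emph{The run.} The posterior mean vanishes on all actions except $0$. Call the objective in \eqref{eq:alg} after $l$ observations, divided by $\beta_l$, the score. An untried action $i\ge1$ has score
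\[
r\big(1+\tau P_l\{e_i\}-\tau\varepsilon_l/\sqrt2\big).
\]
A tried action $i\ge1$ has score at most $r(1+\tau)/\sqrt{1+r^2}$, and action $-1$ has score at most $r/2$. As long as only action $0$ has been played, $\beta_l=b_l$ and its score is $a_l$. After $m$ such plays its score stays at most $a_m$, since $\beta_l$ is nondecreasing.

So for small enough $\tau$, the algorithm plays $0$ in the first $m$ rounds. In each of the next $D/2$ rounds it plays an untried $i\ge1$ whose context $e_i$ currently has the largest count. Let $I$ be the set of these $D/2$ actions, identified with their contexts. Uniformly over $\cC$ and over all runs,
\begin{equation}\label{eq:record}
U_n(-1,\cdot)/\bar B_n=\tfrac r2-\kappa\mathbf 1_I+O(\tau),\qquad
\kappa=\tfrac r2\big(1-(1+r^2)^{-1/2}\big)\ge\frac{r^3}8\ge(8b_n)^{-3}.
\end{equation}

\emph{The set $I$ is over-represented.} Let $N_i$ and $N_i'$ count $e_i$ after $m$ and $n$ rounds, and let $\theta=\max_{j\notin I}N_j$. The selection rule gives $N_i'\ge\theta$ for $i\in I$. Since $|I|=D/2=\sum_i(N_i'-N_i)$,
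\[
\sum_{i\in I}N_i'-\sum_{j\notin I}N_j'\ \ge\ \sum_{i=1}^D|N_i-\theta|-\frac D2\ \ge\ Y-\frac D2,
\qquad Y=\sum_{l=1}^{D/2}|N_{2l}-N_{2l-1}| .
\]
By (F5) with $v=2m/D\ge1$, we have $\E Y\ge\sqrt{mD/8}$. One context changes $Y$ by at most $2$. By (F3) with $t=\sqrt{mD}/10$, we have $Y\ge\sqrt{mD}/4$ with probability at least $1-e^{-D/200}$. As $m\ge16D$ and $m/n\ge33/34$, on this event
\[
P_n(I)-P(I)\ge\frac{\sqrt{mD}}{16n}\ge\frac1{17}\sqrt{\frac Dn}.
\]
For small $\tau$, \eqref{eq:record} now gives $(P-P_n)U_n(-1,\cdot)\ge\frac1{20}\kappa\bar B_n\sqrt{D/n}$. It also gives $\Lip(U_n(-1,\cdot))\le\kappa\bar B_n$, because $\Lip(\mathbf 1_I)=1/\sqrt2$. This proves the theorem with $x=-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loo}]
Here $U_n(x,c)=x\bar B_n\sigma_n(1,c)$ with $\sigma_n(1,c)>0$, so the algorithm always plays $1$. We drop the action from the notation and put $a_n=\E P\sigma_n$, which is nonincreasing.

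Let $y=\sigma_{n-1}(c_n)\in[0,1]$. The rank-one update gives $\sigma_n(c_n)=y/\sqrt{1+y^2}\le y-y^3/4$. By exchangeability and Jensen's inequality,
\[
\E P_n\sigma_n=\E\sigma_n(c_n)\le a_{n-1}-a_n^3/4 .
\]
Let $\sigma^{(i)}$ be the standard deviation computed without observation $i$. Since $\sigma_n^2(c_i)\le1/2$,
\[
\sum_i\big(\sigma^{(i)}(c)^2-\sigma_n(c)^2\big)=\sum_i\frac{\langle\phi(c),V_n^{-1}\phi(c_i)\rangle^2}{1-\sigma_n^2(c_i)}\le2\sigma_n(c)^2 .
\]
As $\sigma^{(i)}\ge\sigma_n$, this gives $\sum_i(\sigma^{(i)}-\sigma_n)\le\sigma_n$, and hence $n(a_{n-1}-a_n)\le a_n$. Therefore
\[
\E(P-P_n)\sigma_n\ge a_n^3/4-a_n/n .
\]
Apply \eqref{eq:variational} to the bump $a_0h^\nu\psi((\cdot-c)/h)$, which has norm at most $1$ by the Sobolev estimate in Lemma~\ref{lem:bump}. By Jensen's inequality, $\E\sigma_n(c)\ge a_0h^\nu(1+a_0^2nh^{2\nu+d_c})^{-1/2}$. Taking $h\asymp n^{-1/(2\nu+d_c)}$ gives $a_n\gtrsim n^{-\nu/(2\nu+d_c)}$. In particular $na_n^2\to\infty$, so the cubic term dominates.
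\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The features are $x\phi_\nu(c)$ with $x\in[0,1]$, where $\phi_\nu$ is the feature map of $k_\nu$. By Lemma~\ref{lem:poly} and \eqref{eq:gamma}, $\gamma_T=\tilde O(T^{d_c/(2\nu+d_c)})$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:entropy} to the slice $x=1$. With \eqref{eq:cov} it gives $\varepsilon_n\gtrsim n^{(d_c/\nu-1)/2}$ for all $n\ge1$. Hence $\varepsilon_n\ge\epsilon$ for $1\le n<T$, where $\epsilon\le1$ is deterministic and $\epsilon\asymp\min\{1,T^{(d_c/\nu-1)/2}\}$.

Let $v(c)=c^{(1)}-\frac12$, where $c^{(1)}$ is the first coordinate. Both $1$ and $v$ lie in the RKHS of $k_\nu$ on the cube. With norms taken there, put
\[
a=(\|1\|+\|v\|)^{-1}\le1,\qquad\Delta=a\epsilon/2,\qquad f(x,c)=x\,(\Delta+av(c)).
\]
Then $\|f\|\le1$ and $R_T=\Delta\sum_{t\le T}(1-x_t)$. We work on the event of probability at least $1-3\delta$ on which \eqref{eq:newcert}, \eqref{eq:good} and \eqref{eq:potential} hold.

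Write $u=U_n(1,\cdot)$ and $g=u-f(1,\cdot)$, so that $0\le g\le2\beta_n\sigma_n(1,\cdot)$. Subtracting from $u$ its value at $c^{(1)}=\frac12$ does not change $P(uv)$. Since $Pv^2=1/12$ and $|v|\le\frac12$,
\[
\frac{\Lip(u)}{12}\ge P(uv)\ge\frac a{12}-\frac{Pg}2,\qquad\text{so}\qquad\Lip(u)\ge a-6Pg .
\]
The objective in \eqref{eq:alg} equals $x\,(P_nu-\varepsilon_n\Lip(u))$. So if $1\le n<T$ and $x_{n+1}>0$, then
\[
\Delta+Pg+\bar B_n\Gamma_n\ge P_nu\ge\epsilon\Lip(u)\ge2\Delta-6Pg .
\]
Rearranging, multiplying by $x_{n+1}$ and using $\sigma_n(x,c)=x\sigma_n(1,c)$, we obtain
\[
\Delta\,x_{n+1}\le14\beta_nP\sigma_n(x_{n+1},\cdot)+\bar B_n\Gamma_n .
\]
This also holds when $x_{n+1}=0$, and when $n=0$ because $\Gamma_0=3$. Summing over $n$ and using \eqref{eq:potential},
\[
R_T\ge\frac{a\epsilon T}2-\tilde O\Big(T^{\frac12+\frac{d_c}{2\nu+d_c}}\Big).
\]
Since $2\nu>d_c$, the exponent in the second term is smaller than $\min\{1,\frac12+\frac{d_c}{2\nu}\}$. The first term therefore dominates for large $T$.
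\end{proof}

\end{document}
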